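# Making Better Shortlists from Wrong Opinions

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ votes lie within average distance $t$ of an unknown true ranking, and that we must select $z$ alternatives. The loss of a selection is the position of its best member, averaged over all rankings that could be the true one. For the Kendall tau and footrule distances, Benade, Kahng, and Procaccia proved an upper bound of $O(\sqrt{t/z})$ and a lower bound of $\Omega(\sqrt t/z)$. We close both gaps, and find that the answers differ. For Kendall tau we improve the upper bound to the optimal $O(1+\sqrt t/z)$. For the footrule we improve it to $O(1+\sqrt{t\min\{n,z\}}/z)$, and construct profiles showing that this is optimal too.

## 1 INTRODUCTION

Groups often vote on questions that have a correct answer. When a research team decides which compounds to test, some compounds really are more effective than others, and each member's ranking is an imperfect estimate of their true order. The team can usually afford several tests, and it succeeds if at least one of its choices is good. It therefore needs to know how quickly its best choice improves as the shortlist grows.

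The classical treatment of such questions, which originates with Condorcet [Young, 1988], posits a probability distribution for the voters' mistakes. Procaccia et al. [2016] assume much less: only that the average distance between the votes and the true ranking is at most $t$. Every ranking consistent with this assumption is *feasible*, and they seek an outcome that is good for all feasible rankings.

### 1.1 The Average-Case Approach

Benade et al. [2017] instead evaluate an outcome by its average over the feasible rankings. Their main result (Theorems 4.5 and 4.7) is that, under the footrule and Kendall tau (KT) distances, there are always $z$ alternatives whose best member has average position $O(\sqrt{t/z})$. Their lower bound (Theorem 4.8) is $\Omega(\sqrt t/z)$. To our knowledge, neither bound has been improved.

The gap matters. To guarantee a constant average position, the upper bound asks for on the order of $t$ alternatives, while the lower bound leaves open the possibility that $\sqrt t$ are enough.

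### 1.2 Our Approach and Results

In Section 3 we determine the optimal guarantee for both distances up to absolute constant factors, simultaneously in the number of alternatives, the number of votes, the error bound, and the subset size. With an unrestricted number of alternatives, and omitting an additive 1, the results are as follows.

| Distance | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| KT | $\Omega(\sqrt t/z)$ | $O(\sqrt{t/z})$ | $\Theta(\sqrt t/z)$ |
| Footrule | $\Omega(\sqrt t/z)$ | $O(\sqrt{t/z})$ | $\Theta(\sqrt{t\min\{n,z\}}/z)$ |

Under KT, then, the guarantee improves by a factor of $\sqrt z$. Under the footrule, groups of bounded size obtain the same improvement, but it disappears once $z$ voters are allowed. The two distances are within a factor of two of each other, so this separation is perhaps surprising.

Like Benade et al., we sample from a pool of highly ranked alternatives. They analyze the sample against each feasible ranking separately, and no such analysis can beat $\sqrt{t/z}$ (see Section 4). We compare feasible rankings with one another. If a feasible ranking has a poorly supported alternative near the top, there are many ways to demote it while preserving feasibility, and few ways to undo the demotion. Such rankings are therefore a minority. This kind of double counting is known as the switching method [Hasheminezhad and McKay, 2010].

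The closest technical precedent is due to Karpinski and Schudy [2010, Lemmas 6–8]. By moving one alternative at a time, they show that only $O(\sqrt t)$ alternatives can occupy a given position in a Kemeny ranking of cost $t$. In our terms, this is the case where $t$ is as small as the profile permits. That conclusion fails for larger $t$: even with a single vote, about $t$ alternatives can be ranked first.

## 2 PRELIMINARIES

Let $A$ be a set of $m$ alternatives. A ranking is a bijection $\sigma:A\to[m]$, where position 1 is best, and a profile is a tuple $\pi=(\sigma_1,\dots,\sigma_n)$ of rankings, called votes. We write $x^+=\max\{x,0\}$. We consider two distances:

- The *KT distance* $d_{KT}(\sigma,\tau)$ counts the pairs of alternatives that $\sigma$ and $\tau$ order differently.
- The *footrule distance* is $d_{FR}(\sigma,\tau)\triangleq\sum_{a\in A}|\sigma(a)-\tau(a)|$.

Diaconis and Graham [1977] proved that
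$$d_{KT}\le d_{FR}\le 2d_{KT}. \tag{1}$$

For either distance $d$, let $d(\tau,\pi)\triangleq\frac1n\sum_i d(\tau,\sigma_i)$. The feasible rankings form the ball
$$\mathcal B_t(\pi)\triangleq\{\tau: d(\tau,\pi)\le t\}.$$
An *instance* is a triple $(A,\pi,t)$ whose ball is nonempty. The *loss* of a nonempty $Z\subseteq A$ in $\tau$ is $\ell(Z,\tau)\triangleq\min_{a\in Z}\tau(a)$. Its *average loss* is the mean of $\ell(Z,\tau)$ over $\tau\in\mathcal B_t(\pi)$. We allow subsets of size at most $z$, since adding alternatives never increases the loss.

Let $L_d(m,n,t,z)$ be the average loss of the best subset of size at most $z$, in the worst instance with at most $m$ alternatives, at most $n$ votes, and error bound at most $t$. In this notation, Theorem 4.5 of Benade et al. [2017] gives
$$L_{FR}(m,n,t,z)=O\big(1+\sqrt{t/z}\big), \tag{2}$$
where we have made the additive 1 explicit.

## 3 RETURNING THE RIGHT ALTERNATIVES, AT THE RIGHT RATE

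This section establishes our main result.

**Theorem 3.1.** *For all integers $m,n,z\ge1$ and all real $t\ge0$,*
$$L_{KT}(m,n,t,z)=\Theta\left(1+\frac{\min\{m,\sqrt t\}}{z}\right),$$
$$L_{FR}(m,n,t,z)=\Theta\left(1+\frac{\min\{m,\sqrt{nt},\sqrt{zt}\}}{z}\right),$$
*where the implied constants are absolute.*

We begin with three lemmas that hold for both distances. The first records the easy bounds. Its lower bound has the same rate as that of Benade et al., but uses only one vote.

**Lemma 3.2.** $\max\left\{1,\frac{\min\{m,\sqrt t\}}{2z}\right\}\le L_d(m,n,t,z)\le\max\left\{1,\frac mz\right\}$.

*Proof.* For $z\le k$, the minimum of a uniformly random $z$-subset of $[k]$ has mean $\frac{k+1}{z+1}\le\frac kz$ [Benade et al., 2017, Lemma 4.1]. The upper bound follows by selecting $z$ alternatives at random, or all alternatives if there are fewer than $z$.

For the lower bound, take one vote over $k=\max\{1,\lfloor\min\{m,\sqrt t\}\rfloor\}$ alternatives. By (1), all distances are at most $k(k-1)\le t$, so every ranking is feasible. Every subset of size at most $z$ then has average loss at least $\frac{k+1}{z+1}\ge\frac{k+1}{2z}$. Moreover, every loss is at least 1. □

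Now fix an instance and a positive integer $s$ with $s^2\ge t$. For $r\in[m]$, let $f_r(a)$ be the fraction of votes that place $a$ in their first $r$ positions. Since $\sum_a f_r(a)=r$, the function $f_r/r$ is a probability distribution on $A$. Part (i) of the next lemma averages the argument of Karpinski and Schudy [2010, Lemma 6] over the votes.

**Lemma 3.3.** *For every $\tau\in\mathcal B_t(\pi)$ and $r\in[m]$,*

*(i)* $\displaystyle\sum_{a:\,\tau(a)\le r}(1-f_r(a))=\sum_{a:\,\tau(a)>r}f_r(a)\le s$, *and*

*(ii)* $\displaystyle\sum_{a\in A}f_r(a)\,(\tau(a)-r)^+\le t$.

*Proof.* By (1), we have $d_{KT}(\tau,\pi)\le t$ whichever distance defines the ball.

Let $x_i$ be the number of alternatives in the top $r$ of $\tau$ but not in the top $r$ of $\sigma_i$. Equally many are in the top $r$ of $\sigma_i$ but not of $\tau$, so both sums in (i) equal $\frac1n\sum_i x_i$. The two rankings disagree on every pair consisting of one alternative of each kind, so $x_i^2\le d_{KT}(\tau,\sigma_i)$. Jensen's inequality gives $\frac1n\sum_i x_i\le\sqrt t\le s$.

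The sum in (ii) equals
$$\frac1n\sum_i\sum_{a:\,\sigma_i(a)\le r}(\tau(a)-r)^+\le\frac1n\sum_i\sum_{a\in A}(\tau(a)-\sigma_i(a))^+=\frac{d_{FR}(\tau,\pi)}2,$$
which is at most $d_{KT}(\tau,\pi)\le t$. □

Call a set $T\subseteq A$ *reliable* if the following holds for every $p\in[s]$ and every way of filling the first $p-1$ positions: at least half of the feasible rankings that begin in this way have a member of $T$ in position $p$. Our last lemma reduces the problem to finding a small reliable set.

**Lemma 3.4.** *Suppose that $m\ge s$, that $T$ is reliable, and that $\mu$ is a distribution on $A$ with $\mu(a)\ge1/M$ for all $a\in T$. Form $Z$ from $z-1$ draws from $\mu$ and one draw $a_0$ from $f_s/s$, all independent. Then the expected average loss of $Z$ is at most $4+4M/z$.*

*Proof.* First fix a feasible $\tau$. Let $Y$ be the loss of the first $z-1$ draws, with $Y=\infty$ if $z=1$. Then
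$$\ell(Z,\tau)\le\min\{Y,s\}+\mathbb I[Y>s]\cdot(\tau(a_0)-s)^+.$$
Lemma 3.3(ii) gives $\mathbb E[(\tau(a_0)-s)^+]\le t/s\le s$. By independence, the second term has expectation at most $s\Pr[Y>s]\le\mathbb E[\min\{Y,s\}]$. Let $I_p$ be the number of members of $T$ in the first $p$ positions of $\tau$, and note that $I_p\le|T|\le M$. With the convention $0^0=1$,
$$\mathbb E_Z[\ell(Z,\tau)]\le2\sum_{p=0}^{s-1}\Pr[Y>p]\le2\sum_{p=0}^{s-1}\left(1-\frac{I_p}M\right)^{z-1}. \tag{3}$$

Now let $\tau$ be uniform on $\mathcal B_t(\pi)$. For $0\le p<s$ and every $j$, reliability implies
$$\Pr[I_p=j]\le2\Pr[I_p=j\text{ and }I_{p+1}=j+1].$$
For fixed $j$, the events on the right are disjoint as $p$ varies. Hence $\sum_{p=0}^{s-1}\Pr[I_p=j]\le2$. Averaging (3) over $\tau$, we obtain
$$\mathbb E[\ell(Z,\tau)]\le4\sum_{j=0}^{|T|}\left(1-\frac jM\right)^{z-1}\le4+4\int_0^M\left(1-\frac xM\right)^{z-1}dx=4+\frac{4M}z.\qquad\square$$

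### 3.1 The KT Distance

Under KT, it is enough to consider the alternatives that a quarter of the voters rank highly.

**Theorem 3.5.** *For $d=d_{KT}$, every instance, every positive integer $s\ge\sqrt t$, and every $z\ge1$, there is a subset of size at most $z$ whose average loss is at most $4+48s/z$.*

*Proof.* If $m\le8s$, apply Lemma 3.2. Otherwise, let $r=8s$ and
$$T\triangleq\{a\in A:f_r(a)\ge1/4\}.$$
Call the alternatives in $A\setminus T$ *outsiders*. By Lemma 3.3(i), every feasible ranking has at most $4s/3$ outsiders in its top $r$, and at most $4s$ members of $T$ outside its top $r$. In particular, $|T|\le12s$. By Lemma 3.4, with $\mu$ uniform on $T$, it suffices to show that $T$ is reliable.

Fix $p\in[s]$ and the contents of the first $p-1$ positions. Let $\Omega$ be the set of feasible rankings with this prefix, and let $\Omega_{out}\subseteq\Omega$ consist of those with an outsider in position $p$.

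Take $\tau\in\Omega_{out}$, and let $b=\tau^{-1}(p)$. For $q\in\{5s+1,\dots,8s\}$, obtain $\tau_q$ by moving $b$ down to position $q$, so that each member of $S=\{c:p<\tau(c)\le q\}$ moves up by one. Note that $|S|\ge4s$.

We claim that $\tau_q$ is feasible. Let $w(b,c)$ be the fraction of votes that prefer $b$ to $c$. Any such vote either has $b$ in its top $r$ or does not have $c$ in its top $r$. Thus $w(b,c)\le f_r(b)+1-f_r(c)$. Since $S$ lies in the top $r$ of $\tau$, Lemma 3.3(i) gives
$$\sum_{c\in S}w(b,c)\le\frac{|S|}4+s\le\frac{|S|}2.$$
Only the pairs $\{b,c\}$ with $c\in S$ change order, so
$$d_{KT}(\tau_q,\pi)-d_{KT}(\tau,\pi)=\sum_{c\in S}\big(2w(b,c)-1\big)\le0.$$
This proves the claim. The prefix is unchanged, so $\tau_q\in\Omega$.

There are $3s|\Omega_{out}|$ pairs $(\tau,q)$, and the map $(\tau,q)\mapsto(\tau_q,q)$ is injective. Each image consists of a ranking in $\Omega$ and the position of an outsider in its top $r$. Consequently,
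$$3s\,|\Omega_{out}|\le\frac{4s}3\,|\Omega|.$$
Hence $|\Omega_{out}|\le\frac49|\Omega|$, and $T$ is reliable. □

### 3.2 The Footrule Distance

The preceding argument breaks down for the footrule. The alternatives in $S$ are charged for moving up, and this can cancel the whole benefit of demoting $b$. We can still demote $b$ if *no* voter ranks it highly, which leads to a bound that depends on $n$.

**Theorem 3.6.** *For $d=d_{FR}$, every instance with $n$ votes, every positive integer $s\ge\sqrt t$, and every $z\ge1$, there is a subset of size at most $z$ whose average loss is at most $4+(12s+6\sqrt{nt})/z$.*

*Proof.* If $m\le3s$, apply Lemma 3.2. Otherwise, let $r=3s$ and $T\triangleq\{a\in A:f_r(a)>0\}$. Suppose that a feasible ranking has $y$ members of $T$ outside its top $r$. Each has $f_r(a)\ge1/n$, so Lemma 3.3(ii) gives $1+\dots+y\le nt$. Thus $|T|\le3s+\sqrt{2nt}$, and by Lemma 3.4 it again suffices to show that $T$ is reliable.

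Fix $p\in[s]$ and a prefix of length $p-1$, and define outsiders, $\Omega$, and $\Omega_{out}$ as before. By Lemma 3.3(i), every feasible ranking has at most $s$ outsiders in its top $r$. Each $\tau\in\Omega_{out}$ therefore has at least $s$ positions $q\in\{s+1,\dots,3s\}$ that hold members of $T$.

For such a $q$, let $\tau_q$ swap $b=\tau^{-1}(p)$ with $a=\tau^{-1}(q)$. Every vote places $b$ after position $r\ge q$. Relative to each vote, the displacement of $b$ thus falls by exactly $q-p$, while that of $a$ rises by at most $q-p$. Hence $\tau_q\in\Omega\setminus\Omega_{out}$.

The map $(\tau,q)\mapsto(\tau_q,q)$ is injective, and $q$ is the position of an outsider in the top $r$ of $\tau_q$. It follows that $s|\Omega_{out}|\le s|\Omega\setminus\Omega_{out}|$, as required. □

We next show that the dependence on the number of votes is unavoidable.

**Theorem 3.7.** *For $d=d_{FR}$ and all integers $h\ge7$ and $k\ge1$, there is an instance with $h$ votes, at most $5hk$ alternatives, and error bound at most $250hk^2$ in which, for every $z\ge1$, every subset of size at most $z$ has average loss at least*
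$$\frac k{16}\min\left\{1,\frac hz\right\}.$$

The construction is given in Appendix A. We can now assemble the main result.

*Proof of Theorem 3.1.* Take $s=\lfloor\sqrt t\rfloor+1$. The KT statement follows from Lemma 3.2 and Theorem 3.5. The footrule upper bound follows from Lemma 3.2, Theorem 3.6, and (2).

For the footrule lower bound, let $h=\min\{n,z\}$ and $R=\min\{m,\sqrt{ht}\}$. Since $L_{FR}\ge1$, we need only show that $L_{FR}=\Omega(R/z)$. If $h<7$, this follows from Lemma 3.2. If $R<16h$, it holds because $R/z<16$.

Otherwise, let $k=\lfloor R/(16h)\rfloor\ge R/(32h)$. Then $5hk\le R\le m$ and $250hk^2\le R^2/h\le t$. Theorem 3.7 gives
$$L_{FR}(m,n,t,z)\ge\frac{hk}{16z}\ge\frac R{512z}.\qquad\square$$

## 4 DISCUSSION

We close with three remarks on the scope of the results.

*Other distributions.* The random subsets in Theorems 3.5 and 3.6 depend on $t$ only through $s$, so the same random subset works for every nonempty ball of radius at most $s^2$. The bounds therefore extend to mixtures of the uniform distributions on these balls. These include every distribution on $\mathcal B_t(\pi)$ whose probabilities are a nonincreasing function of $d(\tau,\pi)$.

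They do not extend to arbitrary distributions. Take a single vote over $2zk$ alternatives, and move a uniformly random $k$-subset to the front, preserving the order within the subset and within its complement. The result is within distance $t=4zk^2$ of the vote under both distances. Any $z$ alternatives miss the first $k$ positions with probability at least $1/2$, so their expected loss is at least $k/2=\Omega(\sqrt{t/z})$. An analysis that treats each feasible ranking separately would apply to this distribution too, and hence cannot improve on $\sqrt{t/z}$.

*Computation.* The rules behind Theorems 3.5 and 3.6 run in polynomial time, meet their guarantees in expectation, and never construct the ball. Under KT, when $m>8s$, we may also apply Lemma 3.4 with $\mu=f_{8s}/(8s)$ and $M=32s$. Each draw then picks a random voter and a random position near the top of her vote. This rule has expected average loss at most $4+128s/z$ and reads only $z$ entries of the profile.

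*Open questions.* We have not optimized the constants, and the sharp ones remain unknown. It would also be useful to know whether a rule that receives no estimate of $t$ can achieve the optimal rate for all $t$ at once.

## REFERENCES

G. Benade, A. Kahng, and A. D. Procaccia. 2017. Making Right Decisions Based on Wrong Opinions. In *Proceedings of the 18th ACM Conference on Economics and Computation (EC)*.

N. Boehmer, R. Bredereck, P. Faliszewski, R. Niedermeier, and S. Szufa. 2021. Putting a Compass on the Map of Elections. arXiv:2105.07815.

P. Diaconis and R. L. Graham. 1977. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society: Series B* 39, 2, 262–268.

C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. 2001. Rank aggregation methods for the Web. In *Proceedings of the 10th International World Wide Web Conference (WWW)*. 613–622.

M. Hasheminezhad and B. D. McKay. 2010. Combinatorial estimates by the switching method. *Contemporary Mathematics* 531.

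M. Karpinski and W. Schudy. 2010. Faster Algorithms for Feedback Arc Set Tournament, Kemeny Rank Aggregation and Betweenness Tournament. arXiv:1006.4396.

A. D. Procaccia, N. Shah, and Y. Zick. 2016. Voting rules as error-correcting codes. *Artificial Intelligence* 231, 1–16.

H. P. Young. 1988. Condorcet's theory of voting. *American Political Science Review* 82, 4, 1231–1244.

## A PROOF OF THEOREM 3.7

We build a profile with many footrule-optimal rankings, in which the first $k$ positions are filled from a pool of $hk$ contenders. Two standard ideas guide the construction. Minimizing the footrule distance to a profile is an assignment problem [Dwork et al., 2001], so optimality can be certified by dual variables. And a profile can be designed by specifying how often each alternative occupies each position [Boehmer et al., 2021].

*The profile.* Let $N=hk$ and $m=4N+k\le5N$. Divide the positions into four consecutive zones:

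- the *front*, $1,\dots,k$;
- the *buffer*, $k+1,\dots,2N+k$;
- the *homes*, $2N+k+1,\dots,3N+k$;
- the *tail*, $3N+k+1,\dots,4N+k$.

The alternatives are an *anchor* $b_p$ for each buffer or tail position $p$, *contenders* $c_1,\dots,c_N$, and *jokers* $e_1,\dots,e_k$. The home of $c_x$ is position $2N+k+x$. For $x\in[N]$, let
$$v_x\triangleq\lceil x/h\rceil,\qquad u_x\triangleq2N-v_x-x.$$
Then $v_x\in[k]$, and the $u_x$ are distinct and satisfy $k<u_x<2N$.

Give each alternative $h$ tokens. We will distribute them so that each position receives $h$ tokens. A token of $a$ in position $p$ represents a vote that puts $a$ there. The following table prescribes some of the tokens and assigns each alternative a threshold $D(a)$.

| Alternative $a$ | Prescribed tokens | $D(a)$ |
|---|---|---|
| buffer anchor $b_p$ | four at $p$ | $p$ |
| tail anchor $b_p$ | one at $p-3N$, four at $p$ | $p$ |
| contender $c_x$ | one at $v_x$, one at $u_x$, two at $2N+k+x$ | $2N+k+x$ |
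| joker $e_y$ | three at $2N+y$ | $3N+k$ |

Each alternative $a$ has at most five prescribed tokens, none of them after $D(a)$. Each front position receives exactly $h$ prescribed tokens. A buffer position receives at most $4+1+1$ if it is at most $2N$, and $4+3$ otherwise. The remaining positions receive at most four. Since $h\ge7$, no capacity is exceeded.

Call the other tokens *free*. Let $\tau_0$ rank the alternatives by nondecreasing threshold. Process them in this order, putting each free token in the earliest position that has fewer than $h$ tokens.

**Lemma A.1.** *No free token of an alternative $a$ is placed before $D(a)$.*

*Proof.* For $j\in[m]$, let $A_j=\{a:D(a)\le j\}$. Let $P_j$ count the prescribed tokens in positions $[j]$ that belong to alternatives outside $A_j$. We check that $h|A_j|+P_j\ge hj$ in each of three cases.

1. If $j\le k$, then $P_j=hj$.
2. If $k<j<3N+k$, then $|A_j|=j-k$ and $P_j\ge N=hk$. Indeed, for $j\le2N+k$ we can count the contenders' front tokens, and for larger $j$ the tail anchors' buffer tokens.
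3. If $j\ge3N+k$, then $|A_j|=j$.

All prescribed tokens of $A_j$ lie in $[j]$, so the inequality says that the free tokens of $A_j$ suffice to fill the vacancies in $[j]$. Those positions are therefore full before any alternative with threshold greater than $j$ is processed. □

The tokens form an $h$-regular bipartite multigraph between alternatives and positions. By König's theorem, such a multigraph decomposes into $h$ perfect matchings. These matchings are the votes of $\pi$. Set $t=\min_\tau d_{FR}(\tau,\pi)$, so that $\mathcal B_t(\pi)$ is exactly the set of minimizers.

*The error bound.* Fix $j\in[m-1]$. Call a token of $a$ *early* if it lies in $[j]$ and $\tau_0(a)>j$, and *late* if it lies outside $[j]$ and $\tau_0(a)\le j$. Each vote contributes equally many early and late tokens. Summing the number of tokens of both kinds over $j$ gives $h\cdot d_{FR}(\tau_0,\pi)$.

Free tokens were placed in the order of $\tau_0$, so for a given $j$ there cannot be both an early free token and a late free token. One of the two kinds thus consists entirely of prescribed tokens, of which there are at most $5m$. Hence
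$$t\le d_{FR}(\tau_0,\pi)\le\frac{10m^2}h\le250hk^2.$$

*The feasible rankings.* Call a ranking *regular* if every anchor $b_p$ is in position $p$, every joker is in a home, and every contender $c_x$ is either in its own home or in a front position no later than $v_x$.

Each regular ranking arises in exactly one way from the following procedure. For $p=k,k-1,\dots,1$, fill position $p$ with an unused contender $c_x$ such that $v_x\ge p$. Send the other contenders to their homes, and arrange the jokers in the $k$ vacant homes in any order. Whatever was chosen earlier, the number of choices for position $p$ is
$$h(k-p+1)-(k-p)=(h-1)(k-p)+h. \tag{4}$$
In particular, regular rankings exist.

**Lemma A.2.** *$\mathcal B_t(\pi)$ is the set of regular rankings.*

*Proof.* Let $G_a(j)$ be the number of tokens of $a$ in positions $[j]$. Define
$$\lambda(j)\triangleq\begin{cases}0&j<k,\\1&k\le j<2N,\\3&j\ge2N,\end{cases}\qquad g_a(p)\triangleq\sum_{j=1}^{p-1}\big(G_a(j)-\lambda(j)\big).$$
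For all positions $p$ and $q$, we have $|p-q|=q-1+\sum_{j=1}^{p-1}(2\,\mathbb I[q\le j]-1)$. Sum this identity over all tokens, taking $q$ to be the token's position and $p$ the position of its owner in $\tau$. Because $\sum_a\sum_{j<\tau(a)}(2\lambda(j)-h)$ is the same for every ranking $\tau$, we obtain
$$h\cdot d_{FR}(\tau,\pi)=C+2\sum_{a\in A}g_a(\tau(a)), \tag{5}$$
where $C$ does not depend on $\tau$.

We locate the minima of each $g_a$ through its increments $g_a(j+1)-g_a(j)=G_a(j)-\lambda(j)$. By Lemma A.1, $G_a(j)$ counts only prescribed tokens when $j<D(a)$. When $j\ge D(a)$, it counts at least all prescribed tokens of $a$.

1. For an anchor $b_p$, the increment is nonpositive for $j<p$, negative for $j=p-1$, and positive for $j\ge p$. The unique minimum is at $p$.

2. For a joker $e_y$, the increment is nonpositive for $j<2N+y$ and equals $-1$ at $j=k$. It is zero for $2N+y\le j<3N+k$ and nonnegative afterwards. The minimum is attained at every home and at no front position.

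3. For a contender $c_x$, the increments on the intervals
$$[1,v_x),\quad[v_x,k),\quad[k,u_x),\quad[u_x,2N),\quad[2N,2N+k+x)$$
are $0,1,0,1,-1$, respectively, and they are positive afterwards. The value at its home is
$$(k-v_x)+(2N-u_x)-(k+x)=0.$$
Hence $g_{c_x}\ge0$ everywhere. Among front positions it vanishes exactly at $1,\dots,v_x$, and among homes it vanishes only at the home of $c_x$.

The anchors' minima take up all buffer and tail positions. A ranking therefore minimizes every term of the sum in (5) if and only if it is regular. Since regular rankings exist, they are exactly the minimizers of (5). □

*The loss.* The number of choices in (4) does not depend on earlier choices, and the jokers can always be arranged in $k!$ ways. A uniformly random feasible ranking $\tau$ is therefore generated by making each choice uniformly.

Fix $Z$ with $|Z|\le z$. For $p\le k/2$, the quantity in (4) is at least $(h-1)k/2\ge N/4$, so position $p$ holds a member of $Z$ with probability at most $4z/N$. Let $\rho=\frac k8\min\{1,h/z\}$, which is at most $k/2$. By a union bound,
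$$\Pr[\ell(Z,\tau)\le\rho]\le\rho\cdot\frac{4z}N\le\frac12.$$
The average loss of $Z$ is thus at least $\rho/2=\frac k{16}\min\{1,h/z\}$, which proves Theorem 3.7. □
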